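# On Long Poisson Trials, the Exact Gradient of an Excitable Leaky Integrate-and-Fire Neuron has a Tail Index between One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the EventProp algorithm of Wunderlich and Pehle, the leak attenuates a backpropagated error and every reset amplifies it. We determine the outcome for one leaky integrate-and-fire neuron whose synapses are faster than its membrane. The neuron rests below threshold and receives stationary Poisson input with independent weights, drawn from a class of densities that includes all Gaussians. The loss is the sum of the spike times. As the trial length grows, the exact gradient converges almost surely, and its limit has a power-law tail with index strictly between 1 and 2. Every index in this interval occurs for some input. The tail is heavier than that of any finite trial, and a small floor on the membrane slope leaves the variance infinite. The mean is finite because the gradient misses the creation of spikes. If a suprathreshold bias and purely excitatory input remove the critical points, the gradient becomes unbiased and its index falls to exactly 1.

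## 1 Introduction

How large does an error become when it is propagated back through many resets of the same neuron? EventProp [1] computes exact gradients of leaky integrate-and-fire networks by integrating an adjoint system in reverse time. Its authors note that the gradient diverges at critical points, where the membrane potential is tangent to the threshold. This divergence concerns one spike. On a long trial, the effects of many spikes multiply.

### Leak and Reset in the Backward Pass

Between spikes, the adjoint of the membrane potential decays exponentially. At a spike that crosses the threshold with slope $s$, it is multiplied by $1+1/s$ in natural units. A neuron without recurrent connections therefore already produces a long random product. For the neuron and input considered here, we show that the leak dominates almost surely and in the mean, while the resets dominate in some moment of order less than two.

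### A Conservation Law for Errors

The product of leak and reset factors measures how an interval of initial potentials is stretched. Trajectories with a common input that start less than one threshold apart never merge and never separate by a full threshold. This bounds the mean stretching and keeps the tail index from falling below one. Subthreshold periods open gaps between the trajectories, and these make the bound strict.

### Previous Work

Small slopes are a long-known difficulty of spike-time gradients, and a common remedy is to bound the slope from below [2]. Nowotny et al. [3] show that exact gradients can fail in training because they ignore spike creation and deletion. Klos and Memmesheimer [4] remove critical points by using neurons whose slope at threshold cannot vanish, and Wenig et al. [5] compare the resulting loss landscapes numerically. In surrogate gradient learning, the reset is often omitted from the backward pass [6].

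The order properties of driven integrate-and-fire neurons are classical [7, 8], and the reset factor appears in their Lyapunov exponent [9]. Closest to this work, Dou et al. [10] study the same neuron with a diffusive current. They treat the interlacing of spikes and the effect of slow crossings on numerical error, and they express the Lyapunov exponent through the flux at threshold. That exponent describes typical trajectories and does not determine the tail of the gradient.

Power laws in sensitivities have been found for adjoints of chaotic flows [11]. A tail of index one, with a mean that grows linearly in system size, is known for the Wigner time delay [12]. Our comparison case without critical points is an analogue of that result. To our knowledge, no long-trial tail law has been established for the gradient of a neuron with critical points.

We use the Kesten–Goldie theorem [13, 14] and regeneration by splitting [15], a combination used before for Markov-dependent recursions [16]. The work here lies in controlling the singular reset factors, proving that a tail index exists, and locating it.

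## 2 Results

We define the neuron and its gradient and then state the results. All proofs are in Section 4.

### 2.1 Leaky Integrate-and-Fire Neuron with Poisson Input

We set the membrane time constant and the threshold to 1 and assume that the synaptic time constant satisfies $0<\tau<1$. We allow a bias current $b$. The model of [1] has $b=0$, and its simulations use $\tau=1/4$.

| Free Dynamics | Transition Condition | Jump at Transition |
|---|---|---|
| $\dot V=-V+I$ | $V=1$ (spike time $t_k$) | $V^+=0$ |
| $\tau\dot I=-I+b$ | $t=u_n$ (input time) | $I^+=I^-+w_n$ |

The input times $0=u_0<u_1<\dots$ have independent exponential spacings of rate $\nu>0$. The weights are independent of each other and of the input times, as in a latency code at random initialization. Their common density $\rho$ has finitely many discontinuities and satisfies

$$\rho(w)\le Ce^{-|w|/C}. \tag{1}$$

Let $K(t)=\int_0^te^{-(t-u)}e^{-u/\tau}du$ be the post-synaptic potential. We consider two cases.

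- The neuron is **excitable** if $b<1$ and $\mathbb P(0<w_0<(1-b)/\max K)>0$. That is, it rests below threshold and some excitatory inputs are too weak to fire it alone. This includes $b=0$ with any Gaussian weights.
- The neuron is **tonic** if $b>1$ and all weights are positive. It then has no critical points.

The states $X_n=(V,I)(u_n^-)$ form a Markov chain with a unique stationary law $\pi$ (Section 4.3). We take $X_0\sim\pi$. Almost surely, no spike coincides with an input and all slopes $s_k=I(t_k)-1$ are positive.

### 2.2 Tail of the Gradient

For a loss $\mathcal L$ with errors $z_k=\partial\mathcal L/\partial t_k$, EventProp integrates the following system backwards from $\lambda_V(T)=\lambda_I(T)=0$, where $'=-d/dt$. It returns $\partial\mathcal L/\partial w_0=-\tau\lambda_I(0)$.

| Free Dynamics | Transition Condition | Jump at Transition |
|---|---|---|
| $\lambda_V'=-\lambda_V,\quad\tau\lambda_I'=-\lambda_I+\lambda_V$ | $t=t_k$ | $\lambda_V^-=(1+1/s_k)\lambda_V^++z_k/s_k$ |

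As in Figure 2 of [1], we use the sum of the spike times, here measured from the end of the trial: $\mathcal L_T=\sum_{t_k\le T}(t_k-T)$. Define the gain and the accumulated error by

$$G(u,t)=e^{-(t-u)}\prod_{u<t_k\le t}\Big(1+\frac1{s_k}\Big),\qquad \beta(u,t)=\sum_{u<t_k\le t}\frac{G(u,t_k)}{1+s_k}.$$

Then $\lambda_V(u)=\beta(u,T)$, and the magnitude of the gradient is

$$g_T=-\frac{\partial\mathcal L_T}{\partial w_0}=\int_0^Te^{-u/\tau}\beta(u,T)\,du=\sum_{t_k\le T}\Big|\frac{\partial t_k}{\partial w_0}\Big|. \tag{2}$$

Thus $g_T$ also bounds the gradient of every loss with $|z_k|\le1$. It increases with $T$ to a limit $g$.

**Theorem 1.** *For an excitable neuron, there are $\kappa\in(1,2)$ and $C_g\in(0,\infty)$ such that*

$$\lim_{y\to\infty}y^\kappa\,\mathbb P(g>y)=C_g. \tag{3}$$

*The gain $G(0,t)$ decays exponentially almost surely. For every finite $T$ and every $0<p<2$, we have $\mathbb Eg_T^p<\infty$.*

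Near-tangencies within a bounded time therefore do not account for the index. Neither of its bounds can be improved.

**Theorem 2.** *For every $b<1$, $\tau\in(0,1)$ and $\kappa\in(1,2)$, there are $\nu$ and $\rho$ for which the neuron is excitable and has index $\kappa$.*

### 2.3 Bias of the Gradient

We compare the mean of the exact gradient with the derivative of the mean loss,

$$\Gamma_T=\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathbb E\big[\mathcal L_T(w_0)-\mathcal L_T(w_0+\varepsilon)\big].$$

**Theorem 3.**

*(a) Let the neuron be excitable, with $\rho$ continuous and positive on $(0,\infty)$. Then $\Gamma_T\ge c(T-1)$ for some $c>0$, whereas $\mathbb Eg_T$ is bounded in $T$.*

*(b) For a tonic neuron, $\mathbb Eg_T=\Gamma_T$ for all $T$, and (3) holds with $\kappa=1$.*

### 2.4 Modified Backward Passes and Losses

**Corollary 4.** *Consider an excitable neuron in the limit $T\to\infty$.*

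*(a) Let $p>\kappa$, for example $p=2$. If the backward pass uses $\max(s_k,\varepsilon)$ in place of $s_k$, its output has infinite $p$th moment for all sufficiently small $\varepsilon>0$.*

*(b) If it omits the reset factor, so that $\lambda_V^-=\lambda_V^++1/s_k$, all moments of order $p<2$ are finite.*

*(c) If the errors $z_k$ are i.i.d., bounded, non-constant and independent of the neuron, then $cy^{-\kappa}\le\mathbb P(|\sum_kz_k\,\partial t_k/\partial w_0|>y)\le Cy^{-\kappa}$ for large $y$.*

## 3 Discussion

In the setting studied here, the long-trial tail comes from the accumulation of reset factors. A small floor on the slope bounds each factor but leaves the variance infinite. Omitting the factors restores all moments below two. By (3) and the stable central limit theorem, the mean of $n$ independent copies of $g$ fluctuates on the scale $n^{1/\kappa-1}$. By Theorem 2, this exponent can be arbitrarily close to zero.

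Critical points are usually regarded as the source of large gradients. On long trials, however, the tonic neuron has a heavier tail than every excitable one. In the tonic neuron, every change in spike count has to pass continuously through the spike times, and the gradient must account for it. The excitable neuron can change its spike count by jumps, which the gradient omits.

The results concern one neuron, such as a unit in the first layer of a feed-forward network, with a fresh weight for each input spike. They do not cover recurrence or the repeated use of finitely many fixed weights. Bounded errors that depend on the input may cancel, and for these (2) gives only an upper bound. We characterize $\kappa$ through a spectral radius but have no closed formula for it.

## 4 Methods

The constants $c,C>0$ may change from line to line. They depend only on the model and on fixed exponents. We write $N(t)$ for the number of spikes up to time $t$ and $D(t)=1-V(t)$.

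### 4.1 Trajectories with a Common Input

This subsection holds for any input spike train. If $U$ is the potential without resets, then

$$V(t)=U(t)-\sum_{t_k\le t}e^{-(t-t_k)}. \tag{4}$$

Parts (a) and (b) below are versions of known order properties [8, 10].

**Lemma 5.**

*(a) Raising $V(0)$ or the current delays no spike.*

*(b) Two trajectories with the same current whose distance lies in $(0,1)$ keep this property, and their spikes alternate.*

*(c) Let $J\subset(-\infty,1)$ be an open interval of initial potentials, of length at most 1. Then $\int_JG(0,t;v)\,dv$ is the measure of the image of $J$ at time $t$, and is at most 1. It equals 1 if $J=(0,1)$ and $\inf I>1$.*

*Proof.* (a) Suppose that the first $k$ spikes are not delayed and the next one is. By (4), the raised potential is at least 1 at the original time $t_{k+1}$, a contradiction.

(b) Between spikes, the difference decays exponentially. Only the upper trajectory can fire. When it does, a difference $h\in(0,1)$ becomes $h-1\in(-1,0)$.

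(c) By the jump rule for partial derivatives [1], $\partial V(t)/\partial v=G(0,t;v)$ unless the trajectory fires at $t$, at an input time or at a time with $I=1$. There are finitely many such times, and by (b) each excludes at most one $v$. Also by (b), $v\mapsto V(t)$ is injective and its image has diameter at most 1. A change of variables gives the first claim.

If $\inf I>1$, every point of $[0,1)$ can be followed backwards in time, decreasing and jumping from 0 to 1. Hence $[0,1)$ is mapped onto itself. ∎

### 4.2 The Gain between Two Inputs

The state space is $\mathbb X=(-\infty,1)\times\mathbb R$ if $b<1$, and $\mathbb X=(-\infty,1)\times[(1+b)/2,\infty)$ in the tonic case. For $b<1$, this subsection does not require the presence of excitatory weights.

Start from $x=(v,i)$ and put $j=i+w_0$ and $d=1-v$. Without further input, the current $I(t)=b+(j-b)e^{-t/\tau}$ is monotone. On this input-free trajectory, let $M(t)$ be the largest reset factor up to time $t$, with $M(t)=1$ if there is none. Consecutive spikes satisfy

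$$1\le\max\{I(t_k),I(t_{k+1})\}\,\big(1-e^{-(t_{k+1}-t_k)}\big).$$

A reset factor equals $I/(I-1)$, so the leak between two spikes cancels the smaller of their two factors. By monotonicity, only the largest factor remains uncancelled. For $L\ge\max(|j|,|b|)$, we obtain

$$G(u,t)\le M(t),\qquad\beta(0,t)\le N(t)M(t),\qquad N(t)\le1+Lt. \tag{5}$$

Fix $\bar p\in(1,2)$, $a\in(\bar p-1,1)$ and $\theta>0$ with $\mathbb Ee^{4\theta|w_0|}<\infty$. Define

$$\Phi(x)=(1-v)^{-a}+e^{\theta\psi(x)},\qquad\psi(x)=|v|+2|i-b|.$$

The sublevel sets of $\Phi$ are compact in $\mathbb X$.

**Lemma 6.** *For every $\varepsilon>0$, there is $C_\varepsilon$ such that*

$$\mathbb E_x\big[M(u_1)^{\bar p}\big(N(u_1)^2+\Phi(X_1)\big)\big]\le\varepsilon\Phi(x)+C_\varepsilon .$$

*Proof.* Fix $\alpha\in(\bar p-1,a)$, and let $L\ge2+|b|$ and $|j|\le L$.

**Small slopes.** We claim that

$$\int_{-L}^LM(\infty)^{\bar p}\,dj\le CL^C(1+d^{-\alpha}). \tag{6}$$

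In the tonic case $M$ is bounded, so let $b<1$. A spike requires $I\ge1$. Hence $e^{-t_k/\tau}\ge c/L$, and there are at most $CL^2$ spikes.

By Lemma 5(a), the $k$th spike exists on a half-line of values of $j$, on which $s_k=b-1+(j-b)e^{-t_k/\tau}$ is strictly increasing. Where $s_k>0$, all earlier slopes are positive and $s_k$ is smooth in $(v,j)$. Advancing the initial state along the flow does not change $s_k$, so

$$(j-v)\,\partial_vs_k+\tau^{-1}(b-j)\,\partial_js_k=0.$$

Inserting $\partial_vs_k=\dot I(t_k)\,\partial_vt_k$ and $\partial_vt_k=-G(0,t_k^-)/s_k$ gives

$$s_k\,\partial_js_k=(j-v)\,e^{-t_k/\tau}G(0,t_k^-)\ge c\,(s_k+d)/L^2 .$$

Here we used $j-1\ge s_k$ and $G(0,t_k^-)\ge e^{-t_k/\tau}$. Since $s+d\ge s^{1-\alpha}d^\alpha$,

$$\int_{-L}^Ls_k^{-\bar p}\,\mathbf 1_{\{s_k<1\}}\,dj\le CL^2\int_0^1\frac{s^{1-\bar p}}{s+d}\,ds\le CL^2d^{-\alpha}.$$

Summing over $k$ proves (6).

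**Potentials near threshold.** Choose $0<\eta<\min(1/4,|b-1|/2)$ so small that the input-free current spends less than time $1/4$ in the band $|I-1|<\eta$. To bound $M^{\bar p}D^{-a}$, it suffices to consider times with $D(t)<\eta/2$.

At such times outside the band, $|\dot V|\ge\eta/2$. Between spikes, $e^t\dot V$ is monotone because its derivative is $e^t\dot I$. So $V$ has at most $2N(t)+2$ monotone pieces on $[0,t]$, and the integral of $D^{-a}$ over these times is at most $C(1+Lt)$. After averaging over the exponential time $u_1$, their contribution is at most $CLM(\infty)^{\bar p}$.

At such times inside the band, no earlier spike has $s_k<\eta$. Otherwise the current would have remained in the band since that spike, which gives $V(t)\le1/2$. Hence $M(t)\le1+1/\eta$. We also have $t\le\tau\log(CL)$, and therefore $K(t)\ge te^{-t/\tau}\ge ct/L$.

By Lemma 5(a) and (4), the level sets of $j\mapsto N(t)$ are intervals on which $V(t)-jK(t)$ is nondecreasing. The set of $j\in[-L,L]$ with $D(t)<y$ thus has measure at most $CL^Cy/t$. Splitting at $D=t$ gives

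$$\int_{-L}^LD(t)^{-a}\,dj\le CL^Ct^{-a},$$

whose integral over $t\le\tau\log(CL)$ is at most $CL^C$.

We combine these estimates with (5) and (6), and sum over unit intervals of $w_0$ using (1). The result is

$$\mathbb E_x\big[M^{\bar p}(1+N^2+D^{-a})(u_1)\big]\le C(1+|i|)^C(1+d^{-\alpha})\le C(1+\log\Phi(x))^C\,\Phi(x)^{\alpha/a}. \tag{7}$$

**Large states.** Since $\tau<1$, we have $\dot\psi\le-\psi/2+|b|$ between inputs, and resets decrease $\psi$. Hence

$$\psi(X_1)\le e^{-u_1/2}\big(\psi(x)+2|w_0|\big)+2|b|.$$

By dominated convergence, $\mathbb E_xe^{\theta\psi(X_1)}\le\varepsilon e^{\theta\psi(x)}+C_\varepsilon$. This covers the event $M(u_1)\le2$. On its complement, some spike has slope below 1. Then $\psi(X_1)\le C$, and (7) applies. ∎

The proof remains valid when $\bar p,a,\theta$ are multiplied by $1+\delta$ for a small $\delta>0$. Iteration gives, for $0\le p\le\bar p$,

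$$\mathbb E_x\big[(G(0,u_n)^p\Phi(X_n))^{1+\delta}\big]\le C^n\Phi(x)^{1+\delta},\qquad\mathbb E_x\Phi(X_n)^{1+\delta}\le2^{-n}\Phi(x)^{1+\delta}+C. \tag{8}$$

Let $C_\Phi(\mathbb X)$ be the space of continuous functions with finite norm $\sup|f|/\Phi$, and define

$$P_pf(x)=\mathbb E_x[G(0,u_1)^pf(X_1)].$$

**Lemma 7.** *For $0\le p\le\bar p$, the operator $P_p$ maps the measurable functions with $|f|\le\Phi$ into a relatively compact subset of $C_\Phi(\mathbb X)$.*

*Proof.* Lemma 6 gives $|P_pf|\le\varepsilon\Phi+C_\varepsilon$. By the Arzelà–Ascoli theorem, it remains to prove equicontinuity at each $x$.

The pairs $(j,u_1)$ with $j\ne v$, only positive slopes and no spike at $u_1$ form an open set of full measure. Near each such pair, $X_1$ and $G$ are smooth in $(v,j,u_1)$. The derivative of the flow is triangular with determinant $Ge^{-u_1/\tau}$. It maps the initial vector field to $\partial X_1/\partial u_1$, and $(0,1)$ to $\partial X_1/\partial j$. The Jacobian of $(j,u_1)\mapsto X_1$ therefore has modulus $|j-v|\,Ge^{-u_1/\tau}>0$.

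Insert into the expectation a continuous cutoff supported near one such pair. After a change of variables, $f$ is integrated against a compactly supported density. This density depends continuously on $x$ in $L^1$, because $\rho$ is bounded and continuous almost everywhere.

Finitely many cutoffs from a partition of unity cover all but an arbitrarily small probability, uniformly near $x$. By (8) and Hölder's inequality, the remainder is uniformly small. ∎

### 4.3 Regeneration

We group the input intervals into blocks of two and set $Q_p=P_p^2$. Let $x_*=(b,b)$ in the excitable case and $x_*=(1/2,b)$ in the tonic case. Without input, an excitable neuron converges to $x_*$, and a tonic neuron converges to the periodic orbit $[0,1)\times\{b\}$. So from any state, one block reaches any neighbourhood of $x_*$ with positive probability.

**Silent blocks.** Choose a continuity point $w_*>0$ of $\rho$ with $\rho(w_*)>0$. A sufficiently short block that starts near $x_*$ and has weights near $w_*$ contains no spike.

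Fix its starting state, first weight and total duration. Its final state is then a fixed vector plus $w\,(K(t),e^{-t/\tau})$, where $w$ is the second weight and $t$ the second interval. This map of $(w,t)$ has a Jacobian of modulus $we^{-t-t/\tau}>0$. The inverse function theorem gives

$$\mathbb P_x(\text{no spike},\ u_2\in du,\ X_2\in dy)\ge\chi(x)\,\omega(du)\,m(dy). \tag{9}$$

Here $\chi:\mathbb X\to[0,1]$ is continuous, has small compact support and satisfies $\chi(x_*)>0$. The law $\omega$ is uniform on an interval $[u_-,u_+]$ with $u_->0$, and $m$ is uniform on a small rectangle. Note that $Q_p\chi$ is continuous and strictly positive on $\mathbb X$.

Using additional randomness, we mark blocks so that the marked ones have exactly the law on the right of (9) [15]. Their end times $T_1<T_2<\dots$ are the regeneration times. The state at $T_n$ has law $m$ and is independent of $T_n$ and of all earlier spike times and slopes. Thus the cycle variables

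$$A_n=G(T_n,T_{n+1}),\qquad B_n=\beta(T_n,T_{n+1})\qquad(n\ge1)$$

are i.i.d. copies of a pair $(A,B)$. They are independent of the initial pair $(A_0,B_0)$, defined with $T_0=0$. Lemma 8 below shows that the cycles are finite.

Let $\sigma$ be the number of blocks in a cycle. The last block contributes an independent factor $e^{-u}$ with $u\sim\omega$, so $\log A$ has a density. Unmarked blocks are described by the positive operator

$$R_pf=Q_pf-c_p\,m(f)\,\chi,\qquad c_p=\int e^{-pu}\,\omega(du).$$

**The recurrent states.** Let $\mathcal S$ be the closed set of points all of whose neighbourhoods are reached by the block chain, with positive probability, from every state. It contains $x_*$, the support of $m$ and, in the tonic case, $[0,1)\times\{b\}$.

The set $\mathcal S$ is absorbing. Indeed, an open set that is reached in one block from $y\in\mathcal S$ is reached from a neighbourhood of $y$ by Lemma 7, and hence from everywhere.

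By (8) and Lemma 7, the chain is tight and Feller. It therefore has a stationary law $\pi$, with $\pi(\Phi^{1+\delta})<\infty$. The law is unique because (9) makes the block chain irreducible. It is carried by $\mathcal S$, since this absorbing set is accessible from every state.

From now on, $r(\cdot)$ denotes the spectral radius on $C_\Phi(\mathcal S)$, where $Q_p$ and $R_p$ are compact. We use the Krein–Rutman theorem [17]: if a compact positive operator on a Banach lattice has spectral radius $r>0$, then it and its adjoint have nonzero nonnegative eigenvectors with eigenvalue $r$.

**Lemma 8.** *Let $0\le p<\bar p$ and $r=r(Q_p)$. Then $r(R_p)<r$ and*

$$\mathbb E[A^pr^{-\sigma}]=1. \tag{10}$$

*If $p\ge1$ and $\mathbb EA^p\le1$, then $A,B,A_0,B_0$ have a finite moment of some order $p'>p$.*

*Proof.* Since $Q_p^2\chi\ge c_p\,m(Q_p\chi)\,\chi$, we have $r>0$. Let $f$ and $\ell$ be the eigenfunction and eigenfunctional of $Q_p$. By the definition of $\mathcal S$, every nonzero nonnegative eigenfunction for $r$ is strictly positive.

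Lemma 6 and the positivity of $Q_p\chi$ give $Q_p\Phi\le(r/2)\Phi+CQ_p\chi$. Applying $\ell$ and using $\ell(\Phi)>0$ shows that $\ell(\chi)>0$.

Clearly $r(R_p)\le r$. In case of equality, take a nonzero $h\ge0$ with $R_ph=rh$. Applying $\ell$ gives $m(h)\ell(\chi)=0$, so $m(h)=0$ and $Q_ph=rh$. But then $h$ is strictly positive, which contradicts $m(h)=0$.

We can therefore solve $(r-R_p)f=c_p\,m(f)\,\chi$ by a Neumann series. Integrating the solution against $m$ gives

$$1=\sum_{n\ge0}r^{-n-1}c_p\,m(R_p^n\chi),$$

which is (10). For $p=0$, we have $r=1$ by (8). Hence $r(R_0)<1$, and $\sigma$ has geometric tails when the chain starts from $m$ or from $\pi$.

If $\mathbb EA^p\le1$, then (10) gives $r\le1$, and so $r(R_p)<1$. Hölder's inequality applied to $R_p^n\Phi$ shows that $r(R_p)$ is log-convex in $p$. It is finite at $\bar p$, so $r(R_{p'})<1$ for some $p'\in(p,\bar p)$.

By (5) and Lemma 6, $\mathbb E_x\beta(0,u_2)^{p'}\le C\Phi(x)$. Decomposing a cycle into blocks and using Minkowski's inequality gives

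$$\mathbb EA^{p'}=c_{p'}\sum_{n\ge0}m(R_{p'}^n\chi)<\infty,\qquad\|B\|_{p'}\le C\sum_{n\ge0}m(R_{p'}^n\Phi)^{1/p'}<\infty .$$

The same bounds hold with $\pi$ in place of $m$. ∎

The cycles do not depend on $\bar p$, which we may take arbitrarily close to 2.

### 4.4 Derivation of the Tail Law

In this subsection the neuron is excitable, except in the last paragraph.

**First moment.** We show that $\mathbb EA<1$. Follow a stationary reference trajectory $V$. Let $E_n$ be the event that $u_n-u_{n-1}>\log3$ and $I<1$ on $(u_n-\log3,u_n)$. It has positive probability. Whenever it occurs, launch additional trajectories at time $u_n$, driven by the same current, from all points of

$$J_n=\big(V(u_n)-\tfrac23,\ V(u_n)-\tfrac13\big).$$

All pairwise distances in this growing family lie in $(0,1)$. Between launches, this is Lemma 5(b). During the time $\log3$ before a launch, no trajectory fires. The older trajectories are then less than $1/3$ away from the reference, so the launch preserves the property.

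At time $u_l$, the images of the launched intervals are therefore disjoint and lie in a set of diameter at most 1. By Lemma 5(c),

$$\sum_{n=1}^l\mathbf 1_{E_n}\int_{J_n}G(u_n,u_l;v)\,dv\le1 .$$

Take expectations, use the Markov property and stationarity, and let $l\to\infty$. This gives

$$\mathbb E\Big[\mathbf 1_{E_1}\int_{J_1}\sum_{n\ge0}(P_1^n1)\big(v,I(u_1^-)\big)\,dv\Big]\le1 .$$

So $\sum_n\mathbb E_xG(0,u_n)<\infty$ for some $x\in\mathbb X$. Keeping only the regeneration times bounds this sum from below by

$$\mathbb E_x[G(0,T_1);\,T_1<\infty]\,\sum_{n\ge0}(\mathbb EA)^n .$$

The first factor is positive, and hence $\mathbb EA<1$.

**Second moment.** We show that $\mathbb EA^2>1$. Choose a continuity point $w_*\in(0,(1-b)/\max K)$ of $\rho$ with $\rho(w_*)>0$. Apply $n$ inputs of this weight, with equal spacing $h$, to the resting neuron.

The maximum of the reset-free potential $U$ is continuous in $h$. For large $n$, it exceeds 1 at $h=0$, and it is below 1 for large $h$. Fix $h>0$ at which it equals 1, and let $t_*$ be the first time it is attained. This is not an input time, because $\dot U$ jumps upwards at inputs. Hence $\dot U(t_*)=0$ and $\ddot U(t_*)=-(1-b)/\tau<0$. Discard the inputs after $t_*$.

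The height of this local maximum depends smoothly on the initial state, the input times and the weights. Its derivative with respect to the last weight is positive. Starting near $x_*$, the height therefore lies in $(1,1+\varepsilon^2)$ with probability at least $c\varepsilon^2$. The neuron then fires with slope at most $C\varepsilon$.

After this spike the state lies in a fixed compact set. From there, a regeneration follows within a fixed time with probability at least $c$. Likewise, a fixed neighbourhood of $x_*$ is reached from $m$ within a fixed time with positive probability.

Regenerations are at least $u_-$ apart. So there is a fixed $l$ such that, for small $\varepsilon$,

$$\mathbb P_m\Big(\max_{n\le l}G(0,T_n)\ge c/\varepsilon\Big)\ge c\varepsilon^2 .$$

The maximum thus has infinite second moment. Since $\mathbb E_mG(0,T_n)^2=(\mathbb EA^2)^n$, we even have $\mathbb EA^2=\infty$.

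**The index.** Let $\kappa=\sup\{p\ge1:\mathbb EA^p\le1\}$. By Fatou's lemma, $\mathbb EA^\kappa\le1$, so $\kappa<2$. By Lemma 8, $\mathbb EA^p$ is finite, and hence continuous, in a neighbourhood of $\kappa$. It follows that $\mathbb EA^\kappa=1$ and $\kappa>1$. Strict convexity and (10) give

$$\operatorname{sign}\big(r(Q_p)-1\big)=\operatorname{sign}\big(\mathbb EA^p-1\big)=\operatorname{sign}(p-\kappa)\qquad(0<p<\bar p). \tag{11}$$

**From cycles to the gradient.** We use two known results.

*Kesten–Goldie theorem* [13, 14]. Let $(A_n,B_n)$ be i.i.d. with $A>0$, $B\ge0$, $\mathbb P(B>0)>0$ and $\log A$ non-arithmetic. Suppose that $\mathbb EA^\kappa=1$ for some $\kappa>0$, and that $A$ and $B$ have finite moments of some higher order. Then $\mathbb E\log A<0$. Moreover, both $\sum_{n\ge1}A_1\cdots A_{n-1}B_n$ and $\sup_nA_1\cdots A_n$ have tails asymptotic to positive multiples of $y^{-\kappa}$.

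*Breiman's lemma* [18]. Let $Y\ge0$ satisfy $\mathbb P(Y>y)\sim C_Yy^{-\kappa}$. If $\gamma>0$ is independent of $Y$ and has a finite moment of order above $\kappa$, then $\mathbb P(\gamma Y>y)\sim C_Y\,\mathbb E\gamma^\kappa\,y^{-\kappa}$. Adding a term with a finite moment of order above $\kappa$ does not change this tail.

The neuron fires with positive probability, so $\mathbb P(B>0)>0$. The first result therefore applies to $Y_n=\beta(T_n,\infty)$. The second then gives a tail of index $\kappa$ for $\beta(0,\infty)=B_0+A_0Y_1$.

Since $G(0,u)\ge e^{-u}$, we have

$$G(u,t)\le e^uG(0,t),\qquad\beta(u,t)\le e^u\beta(0,t). \tag{12}$$

The function $e^{u-u/\tau}$ is integrable because $\tau<1$. In particular, $g\le C\beta(0,\infty)$. Write

$$g^{(n)}=\int_0^{T_n}e^{-u/\tau}\beta(u,\infty)\,du=\zeta_n+\gamma_nY_n,\qquad\gamma_n=\int_0^{T_n}e^{-u/\tau}G(u,T_n)\,du .$$

By (12), $0\le\zeta_n\le C\beta(0,T_n)$ and $0<\gamma_n\le CG(0,T_n)$. Both have finite moments of order above $\kappa$, and both are independent of $Y_n$. Hence $y^\kappa\mathbb P(g^{(n)}>y)$ converges to some $C_n>0$. The constants $C_n$ are nondecreasing and bounded.

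Since $T_n\ge nu_-$, (12) also gives $0\le g-g^{(n)}\le\varepsilon_n^2\,\beta(0,\infty)$ with deterministic $\varepsilon_n\to0$. Thus

$$\mathbb P(g^{(n)}>y)\le\mathbb P(g>y)\le\mathbb P\big(g^{(n)}>(1-\varepsilon_n)y\big)+\mathbb P\big(\beta(0,\infty)>y/\varepsilon_n\big).$$

Letting first $y$ and then $n$ tend to infinity proves (3), with $C_g=\lim C_n$.

**Typical and finite trials.** The cycle lengths have finite mean by Wald's identity. For $T_n\le t\le T_{n+1}$, we have $G(0,t)\le e^{T_{n+1}-T_n}G(0,T_{n+1})$. The law of large numbers and $\mathbb E\log A<0$ give exponential decay.

For finite $T$, (12) gives

$$g_T\le C\sum_{n\ge0}\mathbf 1_{\{u_n\le T\}}\,G(0,u_n)\,\beta(u_n,u_{n+1}).$$

By Lemma 6 and Hölder's inequality, for $1\le p<\bar p$ the $n$th term has $L^p$ norm at most $C^{n+1}\big((\nu T)^n/n!\big)^{1/p-1/\bar p}$. These bounds are summable, which completes the proof of Theorem 1. ∎

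**Tonic neuron.** Let $r=r(Q_1)$. By Lemma 5(c),

$$1=\int_0^1(Q_1^n1)(v,b)\,dv\le\|Q_1^n\|\int_0^1\Phi(v,b)\,dv,$$

so $r\ge1$. The same lemma gives $m(Q_1^n1)\le C$. If $r>1$, then (10) leads to the contradiction

$$\infty=\sum_{l\ge0}\big(\mathbb E[Ar^{-\sigma}]\big)^l\le\sum_{n\ge0}r^{-n}m(Q_1^n1)<\infty .$$

Hence $r=1$ and $\mathbb EA=1$. The argument above now gives (3) and (11) with $\kappa=1$.

### 4.5 Range of the Index

Fix $b<1$, $p\in(1,2)$ and $\bar p>p$. Let $\rho_-$ be the uniform density on $(-1,0)$.

**Indices near one.** Take a tonic neuron with bias 2, and let $O$ be the support of its function $\chi$. Since $\mathbb EA^p>1$, we have $\mathbb E[A^py^\sigma]>1$ for some $y<1$. The sequence

$$\mathbb E_m\big[G(0,u_{2l})^p;\ \text{block }l\text{ is marked}\big]=c_p\,m(Q_p^{l-1}\chi)$$

is therefore unbounded, because its generating function diverges at $y$. As $Q_p^{l+1}\chi\ge c_p\,m(Q_p^{l-1}\chi)\,Q_p\chi$, we can fix $l$ with $Q_p^{l+1}\chi\ge3$ on $O$.

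Now give a neuron with bias $b$ three independent input trains:

1. the train of the tonic neuron;
2. a train of rate $n$ with weights uniform on $\big(0,\,2(2-b)/(n\tau)\big)$;
3. a train of rate $1/n$ with weight density $\rho_-$.

This neuron is excitable. Start it from $x_n\to x\in O$ just before an input of the first train, and stop it just before the $(2l+2)$th later input of that train.

As $n\to\infty$, its current converges to that of the tonic neuron, uniformly on this interval and in probability. The limiting current is at least $3/2$, and almost surely no limiting spike coincides with an input of the first train. So the spike times, the gain and the final state converge in probability.

By Fatou's lemma and compactness of $O$, for large $n$ we have

$$\mathbb E_x[G^p;\ \text{final state in }O]\ge2\qquad\text{for all }x\in O.$$

After $k$ repetitions, the corresponding expectation is at least $2^k$.

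For large $n$, the stationary neuron is in $O$ at some input of the first train with positive probability. Indeed, the second train can hold the current near 2 while $V$ cycles through $[0,1)$. From $O$, a spike of bounded slope follows within a bounded time with probability at least $c$. Hence $\mathbb E\beta(0,\infty)^p\ge c\,2^k$ for all $k$, and so $\kappa\le p$. Denote the total rate and weight density of this input by $\nu$ and $\rho_+$.

**Indices near two.** Keep $\nu$ and use the density $\rho_q=(1-q)\rho_-+q\rho_+$. Let $p\in(1,2)$ again be arbitrary, with $\bar p>p$. The operator $P_p$ is affine in $q$. We claim that at $q=0$ its spectral radius on $C_\Phi(\mathbb X)$ is below 1.

Otherwise it has a nonzero eigenfunction $0\le f\le\Phi$ with eigenvalue at least 1. Starting from $i\le1$, the purely inhibited neuron never fires. By (8) and Hölder's inequality,

$$f(x)\le\mathbb E_x[e^{-pu_n}\Phi(X_n)]\to0 .$$

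Starting from any other state, the current is at most 1 after a deterministic time $t_x$. Hence

$$f(x)\le\mathbb E_x\big[G(0,u_n)^p\Phi(X_n);\,u_n\le t_x\big]\le C^n\Phi(x)\big((\nu t_x)^n/n!\big)^{\delta/(1+\delta)}\to0 .$$

So $f=0$, which proves the claim. The spectral radius is continuous on compact operators in the operator norm. Therefore $r(Q_p)<1$ for small $q>0$, and (11) gives $\kappa>p$.

**Intermediate values.** For $q\in(0,1]$, the densities $\rho_q$ have the same null sets, and hence the same set $\mathcal S$. Continuity of the spectral radius and (11) show that $\kappa$ is continuous in $q$. It tends to 2 as $q\to0$, and its value at $q=1$ can be made arbitrarily close to 1. This proves Theorem 2. ∎

### 4.6 Derivation of the Bias

Let $\Lambda(w)=-\mathcal L_T(w)=\int_0^TN(t;w)\,dt$, where $w$ is the weight of the input at time 0. By Lemma 5(a), $\Lambda$ is nondecreasing.

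**Excitable neuron.** Consider the event that $u_1>1$ and $X_0$ lies in a fixed compact set of positive probability. For a sufficiently large constant $\bar w>2$, on this event $N(1;\bar w)\ge N(1;2)+2$ and $V(1;\bar w)\ge0$.

At time 1, start an auxiliary trajectory from $\min\{0,V(1;2)\}$, driven by the current for $w=2$. By Lemma 5(b), on each interval $(1,t]$ it fires at most one spike fewer than the trajectory for $w=2$. By Lemma 5(a), it fires no more than the trajectory for $\bar w$. Hence $N(t;\bar w)\ge N(t;2)+1$ for all $t\ge1$. For $\varepsilon\le1$, monotonicity gives

$$\frac1\varepsilon\int_1^{\bar w}\big(\Lambda(w+\varepsilon)-\Lambda(w)\big)\,dw\ge\Lambda(\bar w)-\Lambda(2)\ge T-1 .$$

Since $\rho\ge c$ on $[1,\bar w]$, we obtain $\Gamma_T\ge c(T-1)$. On the other hand, $\mathbb Eg_T\le\mathbb Eg<\infty$ because $\kappa>1$.

**Tonic neuron.** The spike times solve

$$\int_0^{t_k}e^u\big(I(u)-1\big)\,du=1-V(0)+\sum_{l<k}e^{t_l}.$$

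As $I-1\ge c$, they are locally Lipschitz in $w\ge0$, and so is $\Lambda$. By (5) and (12), the derivative of $\Lambda$ on $[w_0,w_0+1]$ is at most $C^{n_T+1}\big(1+T(1+\max_{[0,T]}I)\big)$, where $n_T$ counts the inputs in $[0,T]$. This bound is integrable. Dominated convergence gives $\Gamma_T=\mathbb Eg_T$, which completes the proof of Theorem 3. ∎

### 4.7 Modified Backward Passes and Losses

**Slope floor.** The modified cycle variables $(A^\varepsilon_n,B^\varepsilon_n)$ are still i.i.d., and $A^\varepsilon\uparrow A$ as $\varepsilon\downarrow0$. For $p>\kappa$ and small $\varepsilon$, we thus have $\mathbb E(A^\varepsilon)^p>1$. For each $n$, the output is at least $\gamma_1^\varepsilon A_1^\varepsilon\cdots A_{n-1}^\varepsilon B_n^\varepsilon$. These factors are independent, so the $p$th moment of the product tends to infinity with $n$.

**Omitted reset.** The output is at most $C\sum_ne^{-u_n}N_nM_n$, where $N_n$ and $M_n$ refer to the interval $(u_n,u_{n+1}]$. For $1\le p<\bar p$, Lemma 6 bounds the $p$th moment of the $n$th term by $C\,\mathbb E[e^{-pu_n}\Phi(X_n)]$. This decays geometrically by Hölder's inequality and $\pi(\Phi^{1+\delta})<\infty$. Minkowski's inequality gives the claim.

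**Signed errors.** The upper bound follows from (2) and (3). For the lower bound, a spike in $(T_n,T_{n+1}]$ satisfies

$$\Big|\frac{\partial t_k}{\partial w_0}\Big|\ge\gamma_1A_1\cdots A_{n-1}\,\frac{G(T_n,t_k)}{1+s_k}.$$

The products of the $A_n$ exceed $y$ at some point with probability at least $cy^{-\kappa}$. Stop when this first happens. Independently, with probability at least $c$, we have $\gamma_1\ge c$ and the next cycle contains a spike whose last factor is at least $c$. Hence $\max_k|\partial t_k/\partial w_0|\ge cy$ with probability at least $cy^{-\kappa}$.

Now condition on the neuron and on all errors except the one at the maximizing index. Since that error is non-constant, $\mathbb P(|z_k-z|\ge c)\ge c$ uniformly in $z\in\mathbb R$. The sum therefore has modulus at least $cy$ with probability at least $cy^{-\kappa}$. This proves Corollary 4. ∎
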